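# Height-Reducing Church-Rosser Tree Rewriting Systems with Auxiliary Symbols Represent Exactly the Linear-Time Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite tree rewriting system is Church-Rosser if congruent trees can be brought to a common tree by steps that replace a subtree by a lower one. Systems with finitely many congruence classes can be learned from membership queries, but their classes are only regular. We determine what the whole class of Church-Rosser systems can express when auxiliary symbols are allowed and each operation may be interpreted by a fixed term. In this sense, an algebra embeds in the quotient of such a system if and only if its elements can be coded by words so that its operations run in linear time. One orthogonal system serves for all these algebras, and its word problem is EXPTIME-complete. The tree languages described in this way are exactly those decidable in time exponential in the height. Context-sensitive word languages need no interpretation: end markers and auxiliary symbols suffice.

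**Keywords:** Church-Rosser tree rewriting systems, word problem, embedding theorem, context-sensitive languages.

## 1 Introduction

A Church-Rosser system gives a finite description of a congruence together with a method for deciding it. For words, the rules are applied so as to decrease length. Gallier and Book [8] carried this idea over to trees, with height in place of length, and showed that the word problem remains decidable.

Jayasrirani, Thomas, Nagar and Robinson [12] proposed these systems as a way of describing context-sensitive tree languages in grammatical inference. They gave a learning algorithm for systems with finitely many congruence classes and asked about the whole class. In their subclass every congruence class is regular. Their proposal therefore rests on a prior question: which congruences and languages can the whole class describe?

For words the power of such systems is limited. The word problem is solvable in linear time [5]. The Church-Rosser languages of [16] are the deterministic growing context-sensitive languages [17], and they do not include the palindromes [13]. Even without the Church-Rosser property, membership is decidable in polynomial time [7].

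At the other extreme, Bergstra and Tucker [2] showed that finite confluent terminating systems with auxiliary symbols specify all finitely generated computable algebras. Their rules need not reduce height. Exponential time has been characterised by other restrictions on rewriting, namely polynomial interpretations [4], a path order [1] and cons-freeness [14]. These restrictions allow the height to grow, and the results concern functions and sets rather than congruences. Our models for an embedding theorem are Higman's theorem [10] and its version for NP [3].

In this paper we answer the question for finite height-reducing systems with auxiliary symbols.

1. An algebra embeds, by term operations, in the ground quotient of a Church-Rosser system if and only if it is a linear-time algebra. A single system $U$, with one binary symbol and no symbol of higher rank, receives all these embeddings (Theorem 5.1).
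2. Up to a tree homomorphism and a fixed outer term, Church-Rosser systems describe exactly the tree languages decidable in time $2^{O(h)}$, where $h$ is the height of the input (Theorem 6.1). Reduction without the Church-Rosser property gives the corresponding nondeterministic class. The two classes coincide if and only if P = NP (Theorem 6.3).
3. Every context-sensitive word language is recognised by a Church-Rosser tree rewriting system on the word itself, placed between two end markers (Theorem 6.2).
4. The word problem of $U$ is EXPTIME-complete (Theorem 6.4).

We know of no earlier characterisation of this class, or exponential lower bound for its word problem.

The main obstacle is that a rule which lowers all its instances moves every variable towards the root. So a stored subtree can apparently be handed on only $h$ times. In Section 4 we overcome this with four rule schemes that take an arbitrary tree apart and rebuild it *further from the root*, although each rule reduces height. The other devices are known. Step counters are folklore, weights and block compression are used for words in [17], and repeated squaring of a configuration matrix is used in [18].

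## 2 Preliminaries

All ranked alphabets are finite. We write $T_\Sigma$ for the set of ground trees over $\Sigma$ and $T_\Sigma(X)$ for the set of trees with variables. The depth of a node is the number of its proper ancestors. The height $hg(t)$ is the greatest depth in $t$, and $|t|$ is the number of nodes. If all ranks are at most $k$, then $|t|\le (k+1)^{hg(t)}$. A tree is *linear* if no variable occurs twice in it.

Trees are given to Turing machines in prefix notation. Time $2^{O(h)}$ means time at most $2^{c(h+1)}$ for a constant $c$.

**Definition 2.1.** *A tree homomorphism $\varphi$ from $\Sigma$ to $\Gamma$ assigns to each $f\in\Sigma$ of rank $k$ a tree $\varphi_f\in T_\Gamma(\{x_1,\dots,x_k\})$. It acts by $\varphi(f(t_1,\dots,t_k))=\varphi_f(\varphi(t_1),\dots,\varphi(t_k))$ and fixes variables. It is simple if no $\varphi_f$ is a variable and each $\varphi_f$ contains each of $x_1,\dots,x_k$ exactly once.*

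We always have $hg(\varphi(t))=O(hg(t)+1)$. If $\varphi$ is simple, then also $hg(\varphi(t))\ge hg(t)$ and $|\varphi(t)|=O(|t|)$. Simple homomorphisms are closed under composition.

The next definition is in the spirit of polynomial-time model theory [6].

**Definition 2.2.** *A coding of a $\Sigma$-algebra is an injection of its elements into the words over a finite alphabet. Let $N$ denote the length of the longest code among the arguments of an operation.*

1. *The algebra is linear-time if, for some coding, every operation is computed on codes by a deterministic multitape Turing machine in time $O(N+1)$.*
2. *It is polynomial-time with linear growth if, for some coding, every operation is computed on codes in time polynomial in $N$, with a result of length $O(N+1)$.*

The set of codes need not be decidable.

## 3 Tree Replacement Systems

A *system* is a finite set $S$ of rules $l\to r$, with $l,r\in T_\Gamma(X)$, where $\Gamma$ contains a constant. We write $\to_S$ for ordinary rewriting and $\Leftrightarrow_S^*$ for the congruence it generates.

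**Definition 3.1.** *We write $t\Rightarrow_S t'$ if $t'$ arises from $t$ by replacing a subtree $l\sigma$ by $r\sigma$, where $\sigma$ is a substitution, $l\to r$ or $r\to l$ is in $S$, and $hg(l\sigma)>hg(r\sigma)$. The system is Church-Rosser if any two congruent trees have a common descendant under $\Rightarrow_S^*$.*

Definition 3.3 of [12] compares the heights of the two whole trees. We compare the replaced subtrees, as the worked example of [12] requires: there $a(b(c),b(c))$ is congruent to $c$, but no single replacement lowers the whole tree. A system that is Church-Rosser under the whole-tree reading is Church-Rosser under ours. Thus our upper bounds cover both readings, while our constructions use Definition 3.1.

**Definition 3.2.** *A system $S$ over $\Gamma$ represents a $\Sigma$-algebra $A$ if there are a tree homomorphism $\varphi$ and an injection $\iota:A\to T_\Gamma/{\Leftrightarrow_S^*}$ such that*
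$$\iota(f(a_1,\dots,a_k))=\varphi_f(\iota(a_1),\dots,\iota(a_k))$$
*for all $f\in\Sigma$ and $a_1,\dots,a_k\in A$.*

For $A=T_\Sigma/\theta$, this says that $t\mathrel\theta t'$ if and only if $\varphi(t)\Leftrightarrow_S^*\varphi(t')$.

**Definition 3.3.** *A program is a system whose alphabet is divided into constructors and function symbols, the latter of positive rank, such that:*

1. *every left side is linear and has the form $F(p_1,\dots,p_k)$, where $F$ is a function symbol and the $p_i$ contain no function symbols;*
2. *every variable of a right side occurs in its left side;*
3. *left sides of different rules have no common instance.*

*A value is a ground tree of constructors. A system is strict if $hg(l\sigma)>hg(r\sigma)$ for every rule $l\to r$ and every substitution $\sigma$.*

Programs are orthogonal, that is, left-linear and without overlaps. Hence $\to_S$ is confluent [11, 19]. For a strict system, $\Rightarrow_S$ equals $\to_S$. So **a strict program is Church-Rosser, and its distinct values are incongruent.**

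**Definition 3.4.** *A weight function $w$ gives a positive integer to each symbol of positive rank. The weighted depth of a node is the sum of the weights of its proper ancestors, and $wh(t)$ is the greatest weighted depth in $t$. A program is $w$-decreasing if, in every rule $l\to r$, we have $wh(r)<wh(l)$ and every occurrence of a variable in $r$ has smaller weighted depth than that variable has in $l$.*

**Lemma 3.1.** *Let $k\ge1$ bound the ranks of a system $S$. Every $\Rightarrow_S$-sequence from a tree of height at most $h$ has fewer than $(k+1)^h$ steps. If $S$ is Church-Rosser, each ground tree of height $h$ is congruent to exactly one irreducible tree. This normal form is ground, has height at most $h$, and is computable in time $2^{O(h)}$.*

**Proof.** No step increases height. Let $\lambda(h)$ be the supremum of the lengths of the sequences in question, so that $\lambda(0)=0$. Before the first step at the root there are at most $k\lambda(h-1)$ steps. After it, the height is at most $h-1$. Hence $\lambda(h)\le (k+1)\lambda(h-1)+1$, which gives the bound.

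A possible step is found in polynomial time by matching both sides of each rule at each node. Variables occurring only on the other side are replaced by a constant, which minimises the height of that side. All trees met have at most $(k+1)^h$ nodes, and the time bound follows. Uniqueness follows from the Church-Rosser property. □

**Lemma 3.2.** *Let $R$ be a $w$-decreasing program. There is an injective simple homomorphism $\psi$, taking values to values, such that $\psi(R)=\{\psi(l)\to\psi(r): (l\to r)\in R\}$ is a strict program, and $t\to_R t'$ implies $\psi(t)\to_{\psi(R)}\psi(t')$. Either one of the following can be arranged:*

1. *$\psi$ fixes all constants and all symbols of weight $1$;*
2. *$\psi(R)$ has one binary symbol, and its other symbols have rank at most $1$.*

**Proof.** Let $\psi$ fix constants, and let $\mathsf e$ be a new unary constructor. For (1), put
$$\psi_g=g(\mathsf e^{w(g)-1}(x_1),\dots,\mathsf e^{w(g)-1}(x_k)),\qquad \kappa=1.$$
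For (2), choose $j\ge1$ such that $2^j$ bounds the ranks. Let $\beta_k$ be the complete tree of height $j$ over a new binary constructor, with leaves $x_1,\dots,x_k$ followed by copies of a new constant. Regard $g$ as unary and put
$$\psi_g=g(\mathsf e^{(j+1)(w(g)-1)}(\beta_k)),\qquad \kappa=j+1.$$

In both cases $\psi$ is injective and simple. It preserves values and rewriting steps. Two linear trees without a common instance carry different symbols at some common address. The same then holds for their images, so $\psi(R)$ is a program.

A node of weighted depth $d$ is sent to depth $\kappa d$, and $hg(\psi(t))=\kappa\, wh(t)$. For any tree $u$, the height of $u\sigma$ is the maximum of $hg(u)$ and the numbers $d+hg(\sigma(x))$, where $x$ occurs in $u$ at depth $d$. By Definition 3.4, each of these numbers for $\psi(r)$ is smaller than the corresponding one for $\psi(l)$. So $\psi(R)$ is strict. □

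## 4 Procedure for Making a Program Height-Reducing

A *call* is a tree $F(v_1,\dots,v_k)$ in which $F$ is a function symbol and the $v_i$ are values. To evaluate it, we apply the matching rule and evaluate the right side from the leaves upwards. Each function symbol of the right side gives rise to a further call. The *call depth* is one more than the greatest call depth of these further calls, and is $1$ if there are none.

A call is *$n$-bounded* if its evaluation ends with a value, its call depth is at most $n$, and all values met, including the arguments, have height at most $n$. Such an evaluation may take exponentially many steps.

### The Procedure

Let $R$ be a program whose right sides have height at most $\rho$, where $\rho\ge2$. We may assume that it has a constant $\mathsf o$. We construct a program $R^\sharp$.

Its constructors are those of $R$ and two new unary symbols $\mathsf b$ and $\mathsf s$. We write $t^+$ for $\mathsf b(\mathsf b(t))$ and call the trees $\mathsf s^j(\mathsf o)$ *fuel*. The weights are as follows.

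| Symbol | Weight |
|---|---|
| function symbols of $R^\sharp$ | $1$ |
| constructors of $R$ of positive rank | $2$ |
| $\mathsf b$ | $\rho$ |
| $\mathsf s$ | $2\rho$ |

For every constant $a$ of $R$ and every constructor $c$ of $R$ of rank $k\ge 1$, include the rules
$$
\begin{aligned}
\mathrm{Up}(a,\mathsf s(y))&\to a^+, &&(1)\\
\mathrm{Up}(c(x_1,\dots,x_k),\mathsf s(y))&\to \mathrm{Up}'_c(\mathrm{Up}(x_1,y),\dots,\mathrm{Up}(x_k,y),y), &&(2)\\
\mathrm{Up}'_c(x_1^+,\dots,x_k^+,\mathsf s(y))&\to \mathsf b(\mathrm{Up}''_c(\mathrm{Up}(x_1,y),\dots,\mathrm{Up}(x_k,y))), &&(3)\\
\mathrm{Up}''_c(x_1^+,\dots,x_k^+)&\to \mathsf b(c(x_1,\dots,x_k)). &&(4)
\end{aligned}
$$
Their purpose is to put two symbols $\mathsf b$ on top of a value. Two such symbols on each child pay for only one on the parent, so the children are processed twice.

Next, for each symbol $g$ of $R$ take a new function symbol $g^\sharp$ with one more argument. Using a new variable $y$, translate trees by
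$$x^\sharp=\mathrm{Up}(x,y),\qquad g(r_1,\dots,r_k)^\sharp=g^\sharp(r_1^\sharp,\dots,r_k^\sharp,y).$$
For every constructor $c$ of $R$ of rank $k\ge0$, and every rule $F(p_1,\dots,p_k)\to r$ of $R$, include
$$
\begin{aligned}
c^\sharp(x_1^+,\dots,x_k^+,\mathsf s(y))&\to \mathrm{Up}(c(x_1,\dots,x_k),y), &&(5)\\
F^\sharp(p_1^+,\dots,p_k^+,\mathsf s(y))&\to r^\sharp, &&(6)\\
\mathrm{Val}(x^+)&\to x. &&(7)
\end{aligned}
$$
We use the abbreviation
$$F[t_1,\dots,t_k;z]=\mathrm{Val}(F^\sharp(\mathrm{Up}(t_1,z),\dots,\mathrm{Up}(t_k,z),z)).$$
In this tree the $t_i$ and the copies of $z$ lie at weighted depth at most $3$.

### An example run

Let $\rho=2$ and let $c$ be unary. Then
$$
\begin{aligned}
\mathrm{Up}(c(a),\mathsf s^3(\mathsf o))
&\to \mathrm{Up}'_c(\mathrm{Up}(a,\mathsf s^2(\mathsf o)),\mathsf s^2(\mathsf o))
\to \mathrm{Up}'_c(a^+,\mathsf s^2(\mathsf o))\\
&\to \mathsf b(\mathrm{Up}''_c(\mathrm{Up}(a,\mathsf s(\mathsf o))))
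\to \mathsf b(\mathrm{Up}''_c(a^+))
\to c(a)^+ .
\end{aligned}
$$
The weighted heights are $13,10,9,8,7,6$. Nevertheless the subtree $c(a)$ starts at weighted depth $1$ and ends at weighted depth $4$.

### Correctness of the Procedure

**Lemma 4.1.** *$R^\sharp$ is a $w$-decreasing program.*

**Proof.** The conditions of Definition 3.3 are inherited from $R$ for (6) and are immediate for the other rules.

In (1) the weighted height falls from $2\rho+1$ to $2\rho$. Wherever $y$ occurs on a left side, it has weighted depth $2\rho+1$. In (2), each $x_i$ moves from weighted depth $3$ to $2$, and the right side has weighted height $2$.

In (3)–(7), every variable on the left has weighted depth at least $2\rho+1$. The right sides have weighted heights at most $\rho+2$, $\rho+2$, $3$, $\rho+1$ and $0$ respectively. For (6), this holds because $r^\sharp$ has height at most $\rho+1$ and consists of function symbols and variables. All five bounds are below $2\rho+1$. □

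**Lemma 4.2.** *If $v$ is a value of $R$ and $j\ge 2hg(v)+1$, then $\mathrm{Up}(v,\mathsf s^j(\mathsf o))\to^* v^+$.*

**Proof.** For a constant, use (1). Let $v=c(v_1,\dots,v_k)$. Then $j-2\ge 2hg(v_i)+1$ for all $i$. By (2) and induction we reach $\mathrm{Up}'_c(v_1^+,\dots,v_k^+,\mathsf s^{j-1}(\mathsf o))$. By (3) and induction we reach $\mathsf b(\mathrm{Up}''_c(v_1^+,\dots,v_k^+))$. Rule (4) now gives $v^+$. □

**Theorem 4.1.** *If the call $F(v_1,\dots,v_k)$ of $R$ is $n$-bounded and returns $v$, then in $R^\sharp$*
$$F[v_1,\dots,v_k;\mathsf s^j(\mathsf o)]\to^* v\qquad\text{for every } j\ge 3n+2 .$$

**Proof.** Consider any call $G(u_1,\dots,u_m)$ in the evaluation, with call depth at most $d$ and result $u$. We show by induction on $d$ that
$$G^\sharp(u_1^+,\dots,u_m^+,\mathsf s^i(\mathsf o))\to^* u^+\qquad\text{whenever } i\ge d+2n+2 .$$
Let the call be $l\sigma$, where $l\to r$ is a rule. Extend $\sigma$ by $y\mapsto\mathsf s^{i-1}(\mathsf o)$. Rule (6) gives $r^\sharp\sigma$.

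We claim that each subtree $r_0$ of $r$ satisfies $r_0^\sharp\sigma\to^* u_0^+$, where $u_0$ is the value computed at $r_0$. We argue from the leaves upwards.

- At a variable, Lemma 4.2 applies, since $i-1\ge 2n+1$.
- At a constructor, rule (5) and Lemma 4.2 apply, since $i-2\ge 2n+1$.
- At a function symbol, the hypothesis for $d-1$ applies, since $i-1\ge (d-1)+2n+2$.

Taking $r_0=r$ completes the induction. The theorem follows by applying Lemma 4.2 to the arguments, then the case $d=n$, and then (7). □

## 5 Procedure for Representing an Algebra

We begin with the necessary condition.

**Lemma 5.1.** *An algebra represented by a Church-Rosser system is linear-time.*

**Proof.** Let $t_a$ be the normal form in $\iota(a)$. Suppose that $t_{a_1},\dots,t_{a_k}$ have greatest height $h$, and let $a=f(a_1,\dots,a_k)$. Then $t_a$ is the normal form of $\varphi_f(t_{a_1},\dots,t_{a_k})$. By Lemma 3.1 it has height at most $h+O(1)$, and both it and its height are computable in time $2^{O(h)}$.

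Choose an integer $K$ such that $2^{K(h+1)}$ bounds this time for all $f$, and also bounds the size of trees of height $h$. Code $a$ by the prefix notation of $t_a$, padded with a new letter to length $2^{K(hg(t_a)+1)}$. The longest argument then has length $N=2^{K(h+1)}$. Removing the padding, computing $t_a$ and writing the new padding each take time $O(N)$. □

For the converse we store words in balanced trees. For a word $a$, let $\ell(a)$ be the least $n\ge0$ with $|a|\le2^n$. Let $T(a)$ be the complete tree of height $\ell(a)$, over a binary constructor $\langle\cdot,\cdot\rangle$, whose leaves spell $a$ followed by blanks $\square$. Let $\mathsf n$ be a unary constructor.

**Lemma 5.2.** *Let $f$ be an operation of rank $k\ge1$ on a set of words, computable in polynomial time. There are a program and an integer $d\ge1$ with the following property. If $a_1,\dots,a_k$ belong to the set, $n=\max_i\ell(a_i)$ and $m\ge d(n+1)$, then the call*
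$$\mathrm{Main}_f(\mathsf n^m(\mathsf o),T(a_1),\dots,T(a_k))$$
*is $O(m)$-bounded and returns $T(f(a_1,\dots,a_k))$.*

**Proof.** Let $u_i$ be the leaf word of $T(a_i)$, and let $\vdash$, $\#$, $\dashv$ be new letters. Take a one-tape machine that starts on the first cell of ${\vdash}u_1\#\cdots\#u_k{\dashv}$ and never moves to the left of that cell. It halts on the first cell, leaving $f(a_1,\dots,a_k)$ followed by blanks to the right of $\dashv$. For suitable $d$ it needs at most $2^{d(n+1)}$ steps.

Write its configurations as words over an alphabet $\Theta$, with the state attached to the scanned letter. There is a map $\delta:\Theta^3\to\Theta$ that gives the next content of a cell from the contents of that cell and its two neighbours, and leaves halting configurations unchanged.

The letters of $\Theta$ are constants, and $e,e',e''$ range over them. Let $I$ be a fixed binary tree with leaves $\vdash,x_1,\#,\dots,\#,x_k,\dashv$. The program is
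$$
\begin{aligned}
&\mathrm{First}(e)\to e, &&\mathrm{First}(\langle x,y\rangle)\to\mathrm{First}(x),\\
&\mathrm{Last}(e)\to e, &&\mathrm{Last}(\langle x,y\rangle)\to\mathrm{Last}(y),\\
&\mathrm{Step}(e,e',e'')\to\delta(e,e',e''), &&\mathrm{Step}(z,\langle x,y\rangle,z')\to\langle\mathrm{Step}(z,x,\mathrm{First}(y)),\mathrm{Step}(\mathrm{Last}(x),y,z')\rangle,\\
&\mathrm{Run}(\mathsf o,x)\to\mathrm{Step}(\square,x,\square), &&\mathrm{Run}(\mathsf n(z),x)\to\mathrm{Run}(z,\mathrm{Run}(z,x)),\\
&\mathrm{Blank}(\mathsf o)\to\square, &&\mathrm{Blank}(\mathsf n(z))\to\langle\mathrm{Blank}(z),\mathrm{Blank}(z)\rangle,\\
&\mathrm{Trim}(e)\to e, &&\mathrm{Trim}(\langle x,y\rangle)\to\mathrm{If}(\mathrm{First}(y),x,y),\\
&\mathrm{If}(\square,x,y)\to\mathrm{Trim}(x), &&\mathrm{If}(e,x,y)\to\langle x,y\rangle\quad(e\ne\square),\\
&\mathrm{Out}(\langle x,y\rangle)\to\mathrm{Trim}(y), &&\mathrm{Main}_f(z,x_1,\dots,x_k)\to\mathrm{Out}(\mathrm{Run}(z,\langle I,\mathrm{Blank}(z)\rangle)).
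\end{aligned}
$$

The tree given to Run spells the initial configuration followed by $2^m$ blanks, so the head stays within it. Step keeps the shape of its middle argument and applies $\delta$ at every leaf, using its other two arguments as the outer neighbours. Run applies Step $2^m$ times.

The right subtree of the result is therefore complete, has height $m$, and spells $f(a_1,\dots,a_k)$ followed by blanks. Trim discards blank right halves and returns $T(f(a_1,\dots,a_k))$.

All values have height at most $m+O(1)$. The call depths of First, Last, Step, Blank and Trim are linear in the heights of their arguments. Run adds $m+1$ to the call depth of Step. So the call is $O(m)$-bounded. □

The fuel must be carried by the normal forms themselves. Its amount must also depend only on the element represented, and not on the computation that produced it. The next construction ensures both.

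**Lemma 5.3.** *Let $A$ be polynomial-time with linear growth. Then $A$ is represented, through a simple homomorphism, by a strict program with one binary symbol and no symbol of higher rank.*

**Proof.** Identify the elements of $A$ with their codes, which are words over an alphabet $\Delta$. Let $R$ be the union of the programs of Lemma 5.2 for the operations of positive rank, with shared constructors and disjoint function symbols. Take $d$ large enough for all of them.

As before, $n$ denotes $\max_i\ell(a_i)$. By linear growth there is an integer $c\ge1$ such that always
$$\ell(f(a_1,\dots,a_k))\le n+c .$$
By Lemma 5.2 and Theorem 4.1, there is an integer $g$ such that in $R^\sharp$
$$\mathrm{Main}_f[\mathsf n^{d(n+c)}(\mathsf o),T(a_1),\dots,T(a_k);\ \mathsf s^{g(n+c)}(\mathsf o)]\to^*T(f(a_1,\dots,a_k)).\tag{8}$$

Add a binary constructor $\mathsf p$ and a unary constructor $\mathsf r$. To $a\in A$ assign the value
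$$\hat a=\mathsf p(T(a),\mathsf r^{\ell(a)}(\mathsf o)).$$
Add the following rules to $R^\sharp$, where $e$ ranges over $\Delta\cup\{\square\}$:
$$
\begin{aligned}
&\mathrm{Sub}(x,\mathsf o)\to x,\quad \mathrm{Sub}(\mathsf o,\mathsf r(y))\to\mathsf o, &&\mathrm{Sub}(\mathsf r(x),\mathsf r(y))\to\mathrm{Sub}(x,y),\\
&\mathrm{Sel}(\mathsf o,x,y)\to y, &&\mathrm{Sel}(\mathsf r(z),x,y)\to x,\\
&\mathrm{Dif}(x,e)\to x, &&\mathrm{Dif}(\mathsf r(x),\langle y,z\rangle)\to\mathrm{Dif}(x,y),\\
&\mathrm{Num}(\mathsf o)\to\mathsf o, &&\mathrm{Num}(\mathsf r(x))\to\mathsf n^d(\mathrm{Num}(x)),\\
&\mathrm{Fuel}(\mathsf o)\to\mathsf o, &&\mathrm{Fuel}(\mathsf r(x))\to\mathsf s^g(\mathrm{Fuel}(x)).
\end{aligned}
$$
Give these function symbols and $\mathsf p$ weight $1$, and take $w(\mathsf r)>\max(2d,\ g\,w(\mathsf s))$. The new rules are then $w$-decreasing.

Abbreviate $\mathrm{Sel}(\mathrm{Sub}(x,y),x,y)$ by $x\vee y$. This selects the longer of two chains $\mathsf r^i(\mathsf o)$. For $f\in\Sigma$ of rank $k\ge1$, put
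$$Y=\mathsf r^c(y_1\vee\dots\vee y_k),\qquad V=\mathrm{Main}_f[\mathrm{Num}(Y),x_1,\dots,x_k;\ \mathrm{Fuel}(Y)],$$
with any fixed bracketing in $Y$. Regard $f$ as a new function symbol and add the rule
$$f(\mathsf p(x_1,y_1),\dots,\mathsf p(x_k,y_k))\to\mathsf p(V,\mathrm{Sub}(Y,\mathrm{Dif}(Y,V))).\tag{9}$$
None of these new symbols $f$ occurs on a right side. We may therefore take $w(f)$ greater than the weighted height of the right side of (9). The result is a $w$-decreasing program $R'$.

Let $a=f(a_1,\dots,a_k)$ in $A$, and apply (9) to $f(\hat a_1,\dots,\hat a_k)$. The instances of $Y$ reduce to $\mathsf r^{n+c}(\mathsf o)$. By (8), those of $V$ reduce to $T(a)$. The call of Dif returns $\mathsf r^{n+c-\ell(a)}(\mathsf o)$, and the outer call of Sub returns $\mathsf r^{\ell(a)}(\mathsf o)$. Thus
$$f(\hat a_1,\dots,\hat a_k)\to_{R'}^*\hat a .$$

Apply Lemma 3.2(2) to $R'$. Let $\iota(a)$ be the class of $\psi(\hat a)$. This map is injective because the trees $\psi(\hat a)$ are distinct values. Put $\varphi_f=\psi_f$ for symbols of positive rank, and $\varphi_f=\psi(\hat a)$ for a constant $f$ denoting $a$. Definition 3.2 is satisfied. □

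**Theorem 5.1.** *There is a strict program $U$, with one binary symbol and no symbol of higher rank, such that the following are equivalent for every algebra $A$ over a finite ranked alphabet:*

1. *$A$ is represented by some Church-Rosser system;*
2. *$A$ is linear-time;*
3. *$A$ is polynomial-time with linear growth;*
4. *$A$ is represented by $U$ through a simple homomorphism.*

**Proof.** Lemma 5.1 shows that (1) implies (2). Clearly (2) implies (3), and Lemma 5.3 shows that (3) implies (1). Also (4) implies (1). It remains to construct $U$ so that (2) implies (4).

Consider the algebra on $\{0,1,*\}^*$ whose constant is the empty word $\varepsilon$ and whose operations are
$$z\mapsto 0z,\qquad z\mapsto 1z,\qquad \mathrm{pair}(x,y)=1^{|x|}0xy,\qquad \mathrm{pad}(z)=z{*}^{|z|},\qquad \mathrm{run}(z).$$
To compute $\mathrm{run}(z)$, first delete the stars. Suppose that the remainder is $\mathrm{pair}(p,x)$, where $p$ encodes a deterministic multitape machine with a binary output tape, and that this machine halts on $x$ within $|z|$ steps. Then $\mathrm{run}(z)$ is its output. Otherwise $\mathrm{run}(z)=\varepsilon$.

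These operations take polynomial time, and $|\mathrm{run}(z)|\le|z|$. So the algebra has linear growth. Let $U$ be the program that Lemma 5.3 gives for it.

Now let $A$ be linear-time. After a block coding, its elements are binary words. For an operation $f$ of rank $k\ge1$, some machine $p_f$ computes $f(a_1,\dots,a_k)$ from
$$x=\mathrm{pair}(a_1,\mathrm{pair}(a_2,\dots\mathrm{pair}(a_k,\varepsilon)\dots))$$
in at most $2^j|x|$ steps, for a constant $j$. Hence
$$f(a_1,\dots,a_k)=\mathrm{run}(\mathrm{pad}^j(\mathrm{pair}(p_f,x))).$$
Every fixed binary word, including $p_f$ and each constant of $A$, is denoted by a ground term. These expressions therefore define a simple homomorphism. Composing it with the one from Lemma 5.3 proves (4). □

For example, condition (3) holds for the ring of integers, for the field of rationals with $0^{-1}=0$, and for each group $GL_n(\mathbb Q)$ with product and inverse. All of them are represented by $U$.

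**Corollary 5.1.** *Let $M$ be a monoid with a finite generating set $\Delta$. Its word problem is decidable in time $2^{O(n)}$ if and only if the algebra on $M$ with the constant $1$ and the operations $x\mapsto ax$, for $a\in\Delta$, is represented by a Church-Rosser system.*

**Proof.** Given a representation, words of length at most $n$ are compared by normalising trees of height $O(n+1)$, and Lemma 3.1 applies.

Conversely, code an element by its first word $u$ in length-lexicographic order, padded to length $2^{|u|}$. To multiply by $a$, compare $au$ with all words of length at most $|u|+1$. This takes time polynomial in the length of the code and at most doubles that length. □

The terms in Definition 3.2 cannot in general be replaced by single symbols, at least for strict systems.

**Proposition 5.1.** *No strict Church-Rosser system represents $(\mathbb N,+)$ with $\varphi_+=f(x_1,x_2)$ for a symbol $f$.*

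**Proof.** Suppose otherwise, and let $t_n$ be the normal form representing $2^n$. If $f(t_n,t_n)$ is reducible, it is reducible at the root, and then $hg(t_{n+1})\le hg(t_n)$. The $t_n$ are distinct, so their heights are unbounded. Hence $f(t_n,t_n)$ is irreducible for all $n$ in some infinite set $J$.

For $i<j$ in $J$, the trees $f(t_i,t_j)$ and $f(t_j,t_i)$ are distinct and congruent. One of them is therefore an instance of a left side. By Ramsey's theorem and symmetry, we may assume that a single left side $f(l_1,l_2)$ matches $f(t_i,t_j)$, $f(t_i,t_k)$ and $f(t_j,t_k)$ for some $i<j<k$ in $J$.

Both $l_1$ and $l_2$ then match $t_j$. For a variable common to them, let $\alpha_n$ and $\beta_n$ be its values when $l_1$ and $l_2$, respectively, are matched with $t_n$. The three matches give $\alpha_j=\beta_k=\alpha_i=\beta_j$. So $f(l_1,l_2)$ matches $f(t_j,t_j)$, a contradiction. □

## 6 Languages Described by Church-Rosser Systems

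**Definition 6.1.** *A system $S$ describes $L\subseteq T_\Sigma$ if there are a tree homomorphism $\varphi$, a tree $C(x)$ in one variable and a ground tree $v$ such that*
$$t\in L\quad\text{if and only if}\quad C(\varphi(t))\Leftrightarrow_S^*v .$$
*It accepts $L$ if the same holds with $\Rightarrow_S^*$ in place of $\Leftrightarrow_S^*$.*

**Theorem 6.1.** *A tree language is described by a Church-Rosser system if and only if it is decidable in time $2^{O(h)}$ on trees of height $h$. In that case $U$ describes it through a simple homomorphism, with $x$ occurring once in $C(x)$.*

**Proof.** Necessity follows from Lemma 3.1.

For sufficiency, form an algebra on $T_\Sigma\cup\{\mathsf{yes},\mathsf{no}\}$. The symbols of $\Sigma$ act freely on trees and return $\mathsf{no}$ if some argument is not a tree. A further unary operation $q$ returns $\mathsf{yes}$ on $L$ and $\mathsf{no}$ elsewhere.

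Let $k\ge1$ bound the ranks. Code $t$ by its prefix notation padded to length $(k+1)^{hg(t)}$, and code the other two elements by new letters. The algebra is then polynomial-time with linear growth. Apply Theorem 5.1, and take $C=\varphi_q$ and $v\in\iota(\mathsf{yes})$. □

Call a tree language *context-sensitive* if its set of prefix notations is context-sensitive.

**Corollary 6.1.** *Every tree language in P is described by $U$. All context-sensitive tree languages are described by Church-Rosser systems if and only if P = PSPACE. The described languages and the context-sensitive tree languages are, unconditionally, different families.*

**Proof.** The first claim holds because $|t|=2^{O(hg(t))}$. It gives the "if" part of the second.

For the converse, take a PSPACE-complete context-sensitive word language $L_0$. The tree language $\{T(a):a\in L_0\}$ is context-sensitive. Deciding it in time $2^{O(h)}$ decides $L_0$ in polynomial time.

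Finally, by padding, some EXPTIME-complete word language is decidable in time $2^{O(n)}$. As a set of monadic trees it is described by $U$. If it is context-sensitive, then PSPACE = EXPTIME. Equality of the two families would thus give P = EXPTIME, contrary to the time hierarchy theorem. □

For context-sensitive word languages the homomorphism can be omitted. We regard letters as unary symbols, so that a word $u$ becomes the tree $u(\mathsf o)$.

**Lemma 6.1.** *For every context-sensitive word language $L'$ there is a program with right sides of height at most $3$ and the following property. For every sufficiently long word $u$, of length $m$, the call $\mathrm{Dec}(u(\mathsf o))$ is $(2m+3)$-bounded. It returns $\mathsf{yes}$ if $u\in L'$, and $\mathsf{no}$ otherwise.*

**Proof.** The language is accepted by a nondeterministic linear bounded automaton [15]. Write its configurations on inputs of length $m$ as words of length $m$ over $\Theta=\{1,\dots,K\}$, where the letters $1$ and $2$ are not used in configurations.

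Form a directed graph on $\Theta^m$. Its edges are all loops, the moves of the automaton, an edge from $1^m$ to the initial configuration for $u$, and edges from the accepting configurations to $2^m$. Here $1^m$ and $2^m$ denote words. Then $u\in L'$ exactly when there is a path from the first of these words to the second.

A deterministic finite automaton that reads $u,\gamma,\gamma'$ in parallel can test whether $(\gamma,\gamma')$ is an edge. Let it have transition function $\delta$ and initial state $p_0$.

Store a Boolean matrix indexed by $\Theta^m$ as a tree of height $m$. Its leaves are $\mathsf{yes}$ and $\mathsf{no}$, and a constructor $\mathsf M$ of rank $K^2$ lists the blocks determined by the first letters of the two indices. Below, $\lambda$ ranges over input letters and $e,e',e_i$ over truth values. The truth value $e_p$ says whether the state $p$ is final.
$$
\begin{aligned}
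&\mathrm{Mat}_p(\mathsf o)\to e_p, &&\mathrm{Mat}_p(\lambda(x))\to\mathsf M\big(\mathrm{Mat}_{\delta(p,(\lambda,i,j))}(x)\big)_{i,j},\\
&\mathrm{Or}(e_1,\dots,e_K)\to e_1\vee\dots\vee e_K, &&\mathrm{Or}(\mathsf M(x^1_{ij}),\dots,\mathsf M(x^K_{ij}))\to\mathsf M\big(\mathrm{Or}(x^1_{ij},\dots,x^K_{ij})\big)_{i,j},\\
&\mathrm{Mul}(e,e')\to e\wedge e', &&\mathrm{Mul}(\mathsf M(x_{ij}),\mathsf M(y_{ij}))\to\mathsf M\big(\mathrm{Or}(\mathrm{Mul}(x_{i1},y_{1j}),\dots,\mathrm{Mul}(x_{iK},y_{Kj}))\big)_{i,j},\\
&\mathrm{Sq}(\mathsf o,y)\to\mathrm{Mul}(y,y), &&\mathrm{Sq}(\lambda(x),y)\to\mathrm{Sq}(x,\mathrm{Sq}(x,y)),\\
&\mathrm{Get}(e)\to e, &&\mathrm{Get}(\mathsf M(x_{ij}))\to\mathrm{Get}(x_{12}),\\
& &&\mathrm{Dec}(x)\to\mathrm{Get}(\mathrm{Sq}(x,\mathrm{Mat}_{p_0}(x))).
\end{aligned}
$$
The Boolean expressions on the right stand for the constants to which they evaluate.

The call of $\mathrm{Mat}_{p_0}$ builds the adjacency matrix, and Sq squares it $2^m$ times. For large $m$ we have $2^{2^m}\ge K^m$, so the result is the reachability matrix. Get extracts the required entry.

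All values have height at most $m$. The call depths of Mat, Or, Mul and Get are at most $m+1$. That of Sq is at most $2m+2$, and that of Dec is at most $2m+3$. □

**Theorem 6.2.** *For every context-sensitive language $L\subseteq\Delta^*$ there is a strict program $S$, over an alphabet containing $\Delta$, a unary symbol $q$ and constants $\mathsf o$ and $\mathsf{yes}$, such that for all $z\in\Delta^*$*
$$z\in L\quad\text{if and only if}\quad q(z(\mathsf o))\Leftrightarrow_S^*\mathsf{yes}.$$

**Proof.** The numerical bounds in Lemma 6.1 do not depend on the language, so a block length can be fixed in advance. Put $B=46$. Take a new letter $[u]$ for each $u\in\Delta^*$ with $B\le|u|<2B$. The language
$$L'=\{[u_1]\cdots[u_m]:u_1\cdots u_m\in L\}$$
is context-sensitive. Let $R$ be its program from Lemma 6.1, and form $R^\sharp$ with $\rho=3$. Then $w(\mathsf s)=6$ and $w([u])=2$. By Theorem 4.1, fuel $\mathsf s^{7m}(\mathsf o)$ suffices for large $m$, since $3(2m+3)+2\le 7m$ when $m\ge11$.

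Choose $n_0\ge 11B$ such that Lemma 6.1 applies whenever $m\ge\lfloor n_0/B\rfloor$. Add the letters of $\Delta$ as constructors and $Z,W,q$ as function symbols, all of weight $1$. For $|u|=|v|=B$ and $B\le|u'|<2B$, add
$$
\begin{aligned}
Z(uv(x))&\to[u](Z(v(x))), & Z(u'(\mathsf o))&\to[u'](\mathsf o),\\
W(uv(x))&\to\mathsf s^7(W(v(x))), & W(u'(\mathsf o))&\to\mathsf s^7(\mathsf o).
\end{aligned}
$$
These rules are $w$-decreasing because $B>42$. For $|u|=B$ and $|uv|=n_0$, add
$$q(uv(x))\to\mathrm{Dec}\big[\,[u](Z(v(x)));\ \mathsf s^7(W(v(x)))\,\big].$$
Every leaf of this rule is $x$. Its weighted depth is $47+|v|$ on the left and at most $3+42+1+|v|$ on the right. Finally, for each $z$ with $|z|<n_0$, add a rule rewriting $q(z(\mathsf o))$ to the correct truth value. The result is a $w$-decreasing program.

Let $|z|\ge n_0$ and $m=\lfloor|z|/B\rfloor$. Then $q(z(\mathsf o))$ reduces to $\mathrm{Dec}[\,[u_1]\cdots[u_m](\mathsf o);\mathsf s^{7m}(\mathsf o)]$, where $z=u_1\cdots u_m$. This in turn reduces to the correct truth value. Now apply Lemma 3.2(1), whose homomorphism fixes $q(z(\mathsf o))$, $\mathsf{yes}$ and $\mathsf{no}$. □

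We next determine the effect of dropping the Church-Rosser property.

**Theorem 6.3.** *A tree language is accepted by some system if and only if it is accepted by a nondeterministic Turing machine in time $2^{O(h)}$ on trees of height $h$. All these languages are described by Church-Rosser systems if and only if P = NP.*

**Proof.** By Lemma 3.1, a reduction can be guessed and checked in time $2^{O(h)}$. Any variables appearing in it may be replaced by a constant.

Conversely, let a machine with binary choices accept $L$ in time $2^{c(h+1)}$, with $c$ an integer. Form an algebra whose elements are the trees of $T_\Sigma$, coded as in Theorem 6.1, the binary words, and $\mathsf{yes},\mathsf{no}$. Its operations are those of $\Sigma$, the identity $\mathrm{id}$, the one-letter words $0$ and $1$, concatenation $\mathrm{cat}$, and $\mathrm{check}$. We put $\mathrm{check}(t,a)=\mathsf{yes}$ if the machine accepts $t$ within $|a|$ steps using the choices $a$. All unspecified results are $\mathsf{no}$.

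By Theorem 5.1, $U$ represents this algebra through some $\iota$ and a simple $\varphi$. Let $\Gamma$ be the alphabet of $U$. Let $p$ bound the heights of all $\varphi_f$, and put $m=p+2$. Let $\pi$ range over the linear trees that consist of a path of $m$ symbols of $\Gamma$ ending in $x$, with variables at all other children. Up to renaming there are finitely many such trees. Using new symbols $G,J,K,Q,\mathsf d$, add to $U$ the strict rules
$$
\begin{aligned}
G(\pi)&\to J(\mathsf d^p(G(x)),\mathsf d^p(G(x))),\\
G(\pi)&\to K(\varphi_0),\qquad G(\pi)\to K(\varphi_1),\\
J(\mathsf d^p(K(x)),\mathsf d^p(K(y)))&\to K(\varphi_{\mathrm{cat}}(x,y)),\\
Q(\mathsf d^p(x),\mathsf d^p(K(y)))&\to\varphi_{\mathrm{check}}(x,y).
\end{aligned}
$$
Let $\chi$ insert $m(c+1)$ symbols $\mathrm{id}$ above each node and then apply $\varphi$. Put $C(x)=Q(\mathsf d^p(x),\mathsf d^p(G(x)))$, and let $v$ be the normal form in $\iota(\mathsf{yes})$. We claim that $t\in L$ exactly when $C(\chi(t))$ reduces to $v$.

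Suppose that $u\in T_\Gamma$ has height at least $m(j+1)$. Match $\pi$ along a longest path and use induction on $j$. This shows that, for every binary word $a$ of length $2^j$, the tree $G(u)$ reduces to some $K(u')$ with $u'\in\iota(a)$. The tree $\chi(t)$ lies in $\iota(t)$ and is high enough for $j=c(hg(t)+1)$. So for $t\in L$ we can produce an accepting sequence of choices and reach $v$.

For the other direction, let $\mathcal G$ be the smallest set that contains

- all $G(u)$ with $u\in T_\Gamma$;
- all $K(u)$ with $u\in\iota(a)$ for a binary word $a$;
- all $J(\mathsf d^p(g),\mathsf d^p(g'))$ with $g,g'\in\mathcal G$.

This set is closed under reduction. Until the rule for $Q$ is used, the tree therefore has the form $Q(\mathsf d^p(u),\mathsf d^p(g))$ with $u\in\iota(t)$ and $g\in\mathcal G$. That rule produces a tree in $\iota(\mathrm{check}(t,a))$ for some $a$, and afterwards only rules of $U$ apply. So $v$ is reached only if $t\in L$.

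If P = NP, padding converts nondeterministic time $2^{O(h)}$ into deterministic time $2^{O(h)}$, and Theorem 6.1 applies. Conversely, $\{T(a):a\in\mathrm{SAT}\}$ is accepted by a system. If a Church-Rosser system describes it, then SAT is in P. □

### Time Analysis

The analysis in [12] charges one unit of time for each membership query. For the whole class, the actual cost of answering a query is exponential.

**Theorem 6.4.** *The ground word problem of every fixed Church-Rosser system is decidable in time $2^{O(n)}$ on trees with $n$ nodes. For $U$ it is EXPTIME-complete, even when one of the two trees is fixed. Moreover, for some $\epsilon>0$ the ground word problem of $U$ is not decidable in time $O(2^{\epsilon n})$.*

**Proof.** The upper bound is Lemma 3.1. Regard a word language decidable in time $2^{O(n)}$ as a set of monadic trees. Theorem 6.1 reduces it to a congruence class of $U$, in polynomial time and with a linear increase in size. Applying this to an EXPTIME-complete language of this kind gives completeness. Applying it to one that is not decidable in time $O(2^n)$, which exists by the time hierarchy theorem, gives the last claim. □

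Consequently, no family of hypotheses with polynomial-time membership tests can describe all Church-Rosser congruence classes exactly.

If time is disregarded, identification by enumeration [9] applies. A learner asks whether $t\mathrel\theta t'$ for all pairs of ground trees in turn, and conjectures the first homomorphism into the alphabet of $U$ that agrees with the answers. By Theorem 5.1, it converges to a correct conjecture exactly when $T_\Sigma/\theta$ is linear-time. Allowing other Church-Rosser systems as hypotheses adds no further targets.

## Conclusion

With auxiliary symbols and term operations, height-reducing Church-Rosser systems represent exactly the linear-time algebras, and one system represents them all. They recognise every context-sensitive word language, and they describe every context-sensitive tree language only if P = PSPACE. This determines the range of targets behind the learning question of [12], although it does not supply an efficient learner for them. It remains to characterise the tree languages obtained when the homomorphism in Definition 6.1 must be the identity.
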